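# A SHORT PROOF OF THE RATE OF CONVERGENCE OF TENSOR PRODUCT SPLINE ESTIMATES AND THEIR ANOVA COMPONENTS

Claude

*Autonomous unpublished manuscript*

Let $\varphi$ be a regression function, a generalized regression function, a log-density or a conditional log-density, and let $\varphi^*$ be its best approximation by a prescribed sum of functions of $d$ or fewer variables. Stone (1994) proved that if the components of $\varphi^*$ are $p$-smooth, then fitted sums of tensor product splines estimate $\varphi^*$ and each of its components at the $L_2$ rate $n^{-p/(2p+d)}$. We give a short proof covering all four contexts. One midpoint inequality yields both the existence of the maximum likelihood estimate and its rate, and one triangular inequality passes the rate to the components. Under Stone's main conditions, the only probability needed is a computation of second moments. The only result quoted is the standard bound for spline approximation.

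*Key words and phrases.* Polynomial splines, ANOVA decomposition, concavity, least squares, maximum likelihood, rate of convergence.

## 1. Introduction

A function of many variables can be estimated with reasonable accuracy if only its low-order interactions are modeled. Stone (1994) made this principle precise for polynomial splines, and our aim is to give an elementary proof of his theorem.

To see what has to be proved, suppose that a function of three variables is fitted by a spline of the form

$$\hat\varphi(z_1,z_2,z_3)=\hat\varphi_0+\hat\varphi_1(z_1)+\hat\varphi_2(z_2)+\hat\varphi_3(z_3)+\hat\varphi_{23}(z_2,z_3). \tag{1.1}$$

The true function need not have this form, so the target is its best approximation of this form. The terms of (1.1) are identified by orthogonality with respect to the sample, and those of the target by orthogonality with respect to the population. The theorem says that every term nevertheless converges at the rate of a two-dimensional problem.

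In general, let $\mathbf Z$ be a random vector with density $f$ on $\mathcal Z=[0,1]^L$. In each of the following contexts, $\varphi$ is a function on $\mathcal Z$, and $\lambda(h)$ is the contribution of one observation to the criterion for a candidate $h$.

*Regression.* We observe $\mathbf Z=\mathbf X$ and a real response $Y$, with $E(Y^2|\mathbf X)$ bounded. Here $\varphi(\mathbf X)=E(Y|\mathbf X)$ and $\lambda(h)=-[Y-h(\mathbf X)]^2$.

*Generalized regression.* Again $\mathbf Z=\mathbf X$ and $E(Y^2|\mathbf X)$ is bounded. We are given an exponential family $\exp[B(\theta)y-C(\theta)]\rho(dy)$, $\theta\in\mathbb R$, concentrated on an interval $U$. The functions $B$ and $C$ have two continuous derivatives, $B'>0$, and

$$w(\theta,y):=C''(\theta)-B''(\theta)y>0,\qquad \theta\in\mathbb R,\ y\in U. \tag{1.2}$$

The mean of the family is $A(\theta)=C'(\theta)/B'(\theta)\in U$. We assume that $Y$ takes values in $U$ and that $E(Y|\mathbf X)=A(\varphi(\mathbf X))$ with $\varphi$ bounded. Here $\lambda(h)=B(h(\mathbf X))Y-C(h(\mathbf X))$.

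*Density and conditional density estimation.* We observe $\mathbf Z=(\mathbf X,\mathbf Y)\in[0,1]^M\times[0,1]^N$, and $\varphi=\log f_{\mathbf Y|\mathbf X}$. Density estimation is the case $M=0$. Here

$$\lambda(h)=h(\mathbf X,\mathbf Y)-c(\mathbf X;h),\qquad c(\mathbf x;h)=\log\int\exp h(\mathbf x,\mathbf y)\,d\mathbf y .$$

Write $E_n$ for the average over $n$ independent observations. Set $\ell(h)=E_n\lambda(h)$ and $\Lambda(h)=E\{E[\lambda(h)|\mathbf Z]\}$. The theoretical and empirical inner products are $\langle g,h\rangle=E[g(\mathbf Z)h(\mathbf Z)]$ and $\langle g,h\rangle_n=E_n[g(\mathbf Z)h(\mathbf Z)]$, with norms $\|\cdot\|$ and $\|\cdot\|_n$. We also use the Lebesgue $L_2$ norm $\|\cdot\|_2$ and the supremum norm $\|\cdot\|_\infty$.

Fix a collection $\mathcal S_0$ of subsets of $\{1,\dots,L\}$ that is hierarchical, meaning closed under taking subsets, and let $d$ be the largest size of a member. In the two regression contexts, put $\mathcal S=\mathcal S_0$. In the two density contexts, let $\mathcal S$ consist of the members of $\mathcal S_0$ not contained in $\{1,\dots,M\}$.

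Let $H_s$ be the space of square integrable functions of $z_l$, $l\in s$, and let $G_s\subset H_s$ be the spline space described in Section 2. Put $H_s^-=\sum_{r\subsetneq s}H_r$ and $G_s^-=\sum_{r\subsetneq s}G_r$, an empty sum being $\{0\}$. Let $H_s^0$ consist of the members of $H_s$ that are theoretically orthogonal to $H_s^-$, and $G_s^0$ of the members of $G_s$ that are empirically orthogonal to $G_s^-$. Finally, set

$$H=\sum_{s\in\mathcal S}H_s^0,\qquad G=\sum_{s\in\mathcal S}G_s^0,\qquad G_0=\sum_{s\in\mathcal S_0}G_s .$$

The target $\varphi^*$ maximizes $\Lambda$ over $H$, and the estimate $\hat\varphi$ maximizes $\ell$ over $G$. We are to show that $\hat\varphi$ exists and that its components are close to those of $\varphi^*$.

## 2. Statement and discussion of results

Fix integers $m>q\ge-1$ and divide $[0,1]$ into $K=K_n$ intervals of equal length. Let $S$ consist of the functions that are polynomials of degree at most $m$ on each interval and, if $q\ge0$, have $q$ continuous derivatives on $[0,1]$. Its dimension $J$ satisfies $K\le J\le(m+1)K$. The space $G_s$ is the span of the products $\prod_{l\in s}g_l(z_l)$ with $g_l\in S$, and $G_\emptyset$ consists of the constants.

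Let $p=m_0+\beta$, where $m_0\in\{0,\dots,m\}$ and $0<\beta\le1$. A function is *$p$-smooth* if it has continuous partial derivatives through order $m_0$ and those of order $m_0$ are Hölder continuous with exponent $\beta$.

CONDITION 1. Both $f$ and $1/f$ are bounded on $\mathcal Z$.

CONDITION 2. The maximum of $\Lambda$ over $H$ is attained at $\varphi^*=\sum_{s\in\mathcal S}\varphi_s^*$, where each $\varphi_s^*\in H_s^0$ is $p$-smooth. Except in the regression context, $p\ge d/2$.

CONDITION 3. $J^{2d}=o(n)$.

In the regression context, Condition 3 may be replaced in both theorems by the following.

CONDITION 3′. $J^d=O(n^{1-\delta})$ for some $\delta>0$.

THEOREM 2.1. *Under Conditions 1 and 3, the following hold with probability tending to one. No nonzero member of $G_0$ vanishes at all the sample points (that is, $G_0$ is identifiable), $\ell$ has a unique maximizer $\hat\varphi$ in $G$, and $\hat\varphi$ has a unique representation $\sum_{s\in\mathcal S}\hat\varphi_s$ with $\hat\varphi_s\in G_s^0$.*

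THEOREM 2.2. *Under Conditions 1–3,*

$$\|\hat\varphi_s-\varphi_s^*\|^2=O_P(J^{-2p}+J^d/n),\qquad s\in\mathcal S,$$

*and hence $\|\hat\varphi-\varphi^*\|^2=O_P(J^{-2p}+J^d/n)$. In the density contexts, the last bound also holds for the normalized functions $\hat\varphi-c(\cdot\,;\hat\varphi)$ and $\varphi^*-c(\cdot\,;\varphi^*)$.*

Balancing the two terms gives the rate.

COROLLARY 2.1. *Assume Conditions 1 and 2, with $p>d/2$ except in the regression context. If $J$ is of exact order $n^{1/(2p+d)}$, then all the squared errors in Theorem 2.2 are $O_P(n^{-2p/(2p+d)})$.*

These statements contain the results with the same numbers in Stone (1994). He assumes that $J^{2d}=o(n^{1-\delta})$ or, for regression, that $J^{d_1}=o(n^{1-\delta})$ with a certain $d_1\in[d,2d]$. Outside regression he takes $p>d/2$, and in generalized regression he uses exponential moments of $Y$. We do not assume that $J\to\infty$, and Theorem 2.1 uses no smoothness. His auxiliary theorems, such as those on the existence of $\varphi^*$ without Condition 2, are not needed and are not reproved.

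For conditional densities, Stone includes $\{1,\dots,M\}$ in $\mathcal S_0$. A member of $\mathcal S_0$ that lies in no member of $\mathcal S$ has no effect on $H$, $G$ or their components, so it can be discarded. Our results on $\hat\varphi$ therefore hold with $d=\max_{s\in\mathcal S}\#(s)$. (With this $d$ and his growth condition, the unreduced space $G_0$ is also identifiable when $M\le2d$, by Lemma 3.6. When $M>2d$ its dimension may exceed $n$, so identifiability must refer to the reduced space.)

The original proof runs through 32 lemmas and refers to a technical report for conditional densities. Hansen (1994) unified the contexts; see also Stone, Hansen, Kooperberg and Truong (1997). The simplest earlier proof known to us is that of Huang (1998a, b, 2001), whose scheme is also followed by Huang and Su (2021). It introduces the maximizer of $\Lambda$ over the spline space. One concavity argument shows that this intermediate function exists, is uniformly bounded and is close to $\varphi^*$. A second shows that $\hat\varphi$ is close to it. The components are then treated through Stone's lower bound for the norm of an ANOVA sum and its empirical counterpart.

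We retain from that work the use of concavity, of score and curvature bounds, and of the ratio between the supremum and $L_2$ norms. The simplification comes from two steps.

First, there is no intermediate maximizer and no separate theorem on approximation error. Lemma 4.1 expands $\ell$ at a fixed function, which need not be a spline, and reflects a spline approximant through it. The approximation error then enters only through a second difference. Expanding at $\varphi$ gives Theorem 2.1, and expanding at $\varphi^*$ gives the rate.

Second, the passage to components rests on a single deterministic inequality, Lemma 3.3. It needs only approximate orthogonality, so it applies directly to the errors. No angles between subspaces are estimated, and no approximants in the random spaces $G_s^0$ are constructed.

The other devices are borrowed. The second-moment bound for a Gram matrix is as in Newey (1997). For convexity arguments see Hjort and Pollard (1993), and for averaging an estimate with a fixed function see Birgé and Massart (1993). The operators $\Delta_s$ below come from the decomposition of Hoeffding (1948). Stone uses that decomposition to prove uniqueness of components in his Lemma 3.2, and our Lemma 3.3 can be viewed as a quantitative form of that argument. Ferrere, Bousquet, Gamboa and Loubes (2026) obtain stability of the theoretical decomposition by means of a Riesz basis. Lemma 3.6, needed only for Condition 3′, is the classical trace method of random matrix theory. Sharper forms of it follow from matrix concentration inequalities; see Belloni, Chernozhukov, Chetverikov and Kato (2015).

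## 3. Regression

Lemmas 3.1–3.5 are valid in all four contexts. The first two control sampling error, and the next three reduce the theorems to statements about the whole fit. The regression case then follows from the normal equations.

Condition 1 is assumed from now on, so $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent. We write $a\lesssim b$ if $a$ is at most a constant times $b$, where the constant does not depend on $n$, $J$, the sample or the functions being quantified over. In expressions involving $E_n-E$, the function argument is held fixed when the expectation is taken.

We quote one approximation result [Schumaker (1981), Theorem 12.8 and (13.69)]: *if $h\in H_s$ is $p$-smooth, with $p\le m+1$, then some $g\in G_s$ satisfies $\|g-h\|_\infty\le DK^{-p}$, where $D$ does not depend on $K$.* Under Condition 2 we can thus fix nonrandom $g_s^*\in G_s$ with

$$\|g_s^*-\varphi_s^*\|_\infty\lesssim J^{-p},\qquad s\in\mathcal S. \tag{3.1}$$

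Put $g^*=\sum_{s\in\mathcal S}g_s^*$ and $\tau_n=J^{-p}+\sqrt{J^d/n}$.

Let $e_1,\dots,e_I$ be a basis of $G_0$ that is orthonormal for Lebesgue measure. The kernel $k(\mathbf z,\mathbf z')=\sum_je_j(\mathbf z)e_j(\mathbf z')$ does not depend on the choice of this basis.

LEMMA 3.1. *Uniformly in $\mathbf z$, $k(\mathbf z,\mathbf z)\lesssim J^d$. Consequently $I\lesssim J^d$, and $\|g\|_\infty\lesssim J^{d/2}\|g\|$ for $g\in G_0$.*

PROOF. Let $b_1=1,b_2,\dots,b_J$ be an orthonormal basis of $S$, with kernel $k_1$. All norms on the polynomials of degree at most $m$ are equivalent. Rescaling the interval containing $t$ therefore gives $b^2(t)\lesssim K\int_0^1b^2$ for $b\in S$. The choice $b=k_1(t,\cdot)$ yields $k_1(t,t)\lesssim K$.

The products $\prod_lb_{j_l}(z_l)$ with $\{l:j_l\ne1\}\in\mathcal S_0$ form an orthonormal basis of $G_0$. Hence

$$k(\mathbf z,\mathbf z')=\sum_{s\in\mathcal S_0}\prod_{l\in s}[k_1(z_l,z_l')-1], \tag{3.2}$$

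which gives the first assertion. The other two follow by integration and by the Schwarz inequality. □

LEMMA 3.2. *Let $\xi(g)$ and $W$ be functions of one observation.*

(i) *If $\xi(g)$ is linear in $g\in G_0$ and $E\xi^2(g)\lesssim\|g\|^2$, then*

$$\sup_{g\in G_0,\ \|g\|\le1}|(E_n-E)\xi(g)|=O_P\big(\sqrt{J^d/n}\big).$$

(ii) *If $EW^2\lesssim1$, then*

$$\sup_{g\in G_0,\ \|g\|\le1}|(E_n-E)[Wg^2(\mathbf Z)]|=O_P\big(J^d/\sqrt n\big).$$

PROOF. Expand $g$ in the basis $e_j$ and apply the Schwarz inequality. Up to constant factors, the squares of the two suprema are at most

$$\sum_j[(E_n-E)\xi(e_j)]^2\qquad\text{and}\qquad\sum_{j,j'}\{(E_n-E)[We_j(\mathbf Z)e_{j'}(\mathbf Z)]\}^2 .$$

Their expectations are at most $n^{-1}\sum_jE\xi^2(e_j)\lesssim J^d/n$ and $n^{-1}E[W^2k^2(\mathbf Z,\mathbf Z)]\lesssim J^{2d}/n$, respectively. Markov's inequality completes the proof. □

Consider the event

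$$\Omega_n=\{\tfrac12\|g\|^2\le\|g\|_n^2\le2\|g\|^2\text{ for all }g\in G_0\}.$$

Under Condition 3, part (ii) with $W=1$ gives $P(\Omega_n)\to1$. On $\Omega_n$ the space $G_0$ is identifiable.

Let $Q_l$ be the operator that integrates out $z_l$, and put $\Delta_s=\prod_{l\in s}(1-Q_l)$. The $Q_l$ are commuting orthogonal projections for Lebesgue measure, so $\|\Delta_sh\|_2\le\|h\|_2$. Also, $Q_l$ maps $H_s$ into $H_{s\setminus\{l\}}$ and $G_s$ into $G_{s\setminus\{l\}}$, and it fixes functions that do not involve $z_l$. Therefore

$$\Delta_sH_r=\{0\}\ \text{ unless } r\supseteq s,\qquad(1-\Delta_s)H_s\subset H_s^-,\qquad(1-\Delta_s)G_s\subset G_s^-. \tag{3.3}$$

Let $\Pi$ be the identity in the regression contexts, and let $\Pi h=h-\int h(\cdot,\mathbf y)\,d\mathbf y$ in the density contexts. In either case, $\Pi$ is a projection that annihilates $H_s$ for $s\in\mathcal S_0\setminus\mathcal S$. Moreover, $\lambda(\Pi h)=\lambda(h)$, and $\Delta_s\Pi=\Delta_s$ for $s\in\mathcal S$. Set $V=\Pi G_0$, which is a nonrandom subspace of $G_0$.

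LEMMA 3.3. *Suppose $\Omega_n$ occurs. Let $u=\sum_{s\in\mathcal S}u_s$ with $u_s\in G_s$, and let $\varepsilon\ge0$ satisfy $|\langle u_s,v\rangle_n|\le\varepsilon\|v\|_n$ for all $s\in\mathcal S$ and $v\in G_s^-$. Then*

$$\|u_s\|\lesssim\|\Pi u\|+\varepsilon,\qquad s\in\mathcal S.$$

PROOF. The empirical projection of $u_s$ onto $G_s^-$ has empirical norm at most $\varepsilon$. By (3.3), the empirical distance from $u_s$ to $G_s^-$ is at most $\|\Delta_su_s\|_n$. Thus $\|u_s\|_n\le\varepsilon+\|\Delta_su_s\|_n$. By (3.3) again,

$$\Delta_su_s=\Delta_s\Big(\Pi u-\sum_{r\in\mathcal S,\ r\supsetneq s}u_r\Big).$$

The norms $\|\cdot\|_n$, $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent on $G_0$, so

$$\|u_s\|\lesssim\varepsilon+\|\Pi u\|+\sum_{r\in\mathcal S,\ r\supsetneq s}\|u_r\|.$$

The result follows by downward induction on $\#(s)$. □

LEMMA 3.4. *We have $V\subset\Pi H$. On $\Omega_n$, each member of $G$ has unique components, and $\Pi$ maps $G$ bijectively onto $V$.*

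PROOF. By (3.3), $H_s^-$ is the kernel of $\Delta_s$ in $H_s$, so it is closed. Hence $H_s=H_s^0+H_s^-$ and, by induction, $H_s=\sum_{r\subseteq s}H_r^0$. Likewise $G_s=\sum_{r\subseteq s}G_r^0$ on $\Omega_n$. Summing over $s\in\mathcal S_0$ and applying $\Pi$ gives $V\subset\Pi H$ and $V=\Pi G$. If $u_s\in G_s^0$ and $\Pi\sum_{s\in\mathcal S}u_s=0$, then every $u_s$ vanishes, by Lemma 3.3 with $\varepsilon=0$. □

For bounded $h$ and $v$, let $\lambda'(h;v)$ and $\lambda''(h;v)$ be the derivatives of $t\mapsto\lambda(h+tv)$ at zero, and define $\ell'$ and $\ell''$ in the same way. For $|t|\le1$, $|\lambda'(h+tv;v)|$ is bounded by a multiple of $1+|Y|$ in the regression contexts and by a constant in the density contexts. We may therefore differentiate under the expectation. Since $V\subset\Pi H$ and $\Lambda\circ\Pi=\Lambda$, Condition 2 implies that $\Lambda(\varphi^*+tv)\le\Lambda(\varphi^*)$ for $v\in V$ and all $t$. Hence

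$$E\lambda'(\varphi^*;v)=0,\qquad v\in V. \tag{3.4}$$

LEMMA 3.5. *Suppose that Condition 2 holds, $P(\Omega_n)\to1$ and*

$$\|\Pi(\hat\varphi-g^*)\|=O_P(\tau_n). \tag{3.5}$$

*Then $\|\hat\varphi_s-\varphi_s^*\|=O_P(\tau_n)$ for $s\in\mathcal S$.*

PROOF. Put $u_s=\hat\varphi_s-g_s^*$. For $v\in G_s^-$ we have $\langle\hat\varphi_s,v\rangle_n=0=\langle\varphi_s^*,v\rangle$, so

$$\langle u_s,v\rangle_n=\langle\varphi_s^*-g_s^*,v\rangle_n-(E_n-E)[\varphi_s^*(\mathbf Z)v(\mathbf Z)].$$

Since $\varphi_s^*$ is bounded, (3.1) and Lemma 3.2(i) show that Lemma 3.3 applies on $\Omega_n$ with $\varepsilon=O_P(\tau_n)$. Thus $\|u_s\|=O_P(\tau_n)$, and (3.1) gives the result. □

PROOF OF THEOREMS 2.1 AND 2.2 FOR REGRESSION. On $\Omega_n$, the space $G=V=G_0$ is identifiable, so the least squares estimate exists and is unique. Its components are unique by Lemma 3.4. Under Condition 2, put $u=\hat\varphi-g^*$. The normal equations and (3.4) give

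$$\|u\|_n^2=(E_n-E)\{[Y-\varphi^*(\mathbf X)]u(\mathbf X)\}+\langle\varphi^*-g^*,u\rangle_n .$$

By Lemma 3.2(i) and (3.1), the right side is at most $O_P(\tau_n)\|u\|$ on $\Omega_n$. This proves (3.5), and Lemma 3.5 applies. □

Condition 3 entered this proof only through $P(\Omega_n)\to1$. The next lemma, which is not used in Sections 4 and 5, therefore justifies replacing it by Condition 3′.

LEMMA 3.6. *Under Condition 3′, $P(\Omega_n)\to1$.*

PROOF. We may take $q=-1$, since this enlarges $G_0$ and multiplies $J$ by at most $m+1$. Then $k_1(t,t')=0$ unless $t$ and $t'$ lie in the same interval, and $|k_1|\lesssim K$. By (3.2),

$$|k(\mathbf z,\mathbf z')|\lesssim J^d\qquad\text{and}\qquad E|k(\mathbf z,\mathbf Z)|\lesssim1, \tag{3.6}$$

uniformly in $\mathbf z$ and $\mathbf z'$. Let $\mathbf D_i$ be the matrix with entries $e_j(\mathbf Z_i)e_{j'}(\mathbf Z_i)$, and put $\Gamma=n^{-1}\sum_i(\mathbf D_i-E\mathbf D_i)$. It suffices to show that $E\operatorname{tr}\Gamma^{2\nu}\to0$ for some fixed positive integer $\nu$, since the operator norm of $\Gamma$ then tends to zero in probability.

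Expand the power as a sum over sequences $(i_1,\dots,i_{2\nu})$. A sequence contributes zero if some index occurs just once. Consider one of the $O(n^j)$ sequences having $j\le\nu$ distinct indices. Multiply out, representing each factor $E\mathbf D_i$ by a fresh independent copy of $\mathbf Z$. This produces $2^{2\nu}$ terms

$$\pm E[k(\zeta_1,\zeta_2)k(\zeta_2,\zeta_3)\cdots k(\zeta_{2\nu},\zeta_1)],$$

where the list $\zeta_1,\dots,\zeta_{2\nu}$ consists of $j'\ge j$ independent copies of $\mathbf Z$, possibly repeated. The factors are the edges of a connected multigraph on these $j'$ copies. Keep the $j'-1$ edges of a spanning tree, and bound the other factors by the first part of (3.6). Then integrate out leaves one at a time using the second part. Each term is thus $O(J^{d(2\nu-j+1)})$, and

$$E\operatorname{tr}\Gamma^{2\nu}\lesssim J^d\sum_{j=1}^{\nu}(J^d/n)^{2\nu-j}\lesssim n^{1-\delta\nu}.$$

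Take $\nu>1/\delta$. □

## 4. Generalized regression

We first derive the two theorems from three properties of the log-likelihood, in a form that also serves for Section 5. We then check these properties for generalized regression. Condition 3 is assumed in both sections. The properties are required for each fixed bounded function $\psi$, with constants that may depend on $\psi$.

(P1) $\lambda'(\psi;g)$ is linear in $g\in G_0$, and $E\{[\lambda'(\psi;g)]^2\}\lesssim\|g\|^2$. Also, $\varphi$ is bounded and $E\lambda'(\varphi;g)=0$.

(P2) For each $T>0$, there are random variables $R_n=O_P(1)$ such that $0\le-\ell''(h;a)\le R_n\|a\|_\infty^2$ whenever $\|h\|_\infty\le T$ and $a$ is bounded. In particular, $\ell$ is concave on the bounded functions.

(P3) There are constants $\gamma,\eta>0$ such that, with probability tending to one, $\ell$ is strictly concave on $V$ and $-\ell''(h;v)\ge\gamma\|v\|^2$ whenever $v\in V$ and $\|h-\psi\|_\infty\le\eta$.

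LEMMA 4.1. *Assume* (P1)–(P3). *Let $\psi$ be a fixed bounded function with $E\lambda'(\psi;v)=0$ for $v\in V$. Let $g_n\in G_0$ be nonrandom, with $\delta_n=\|g_n-\psi\|_\infty=O(1)$. Then $\ell$ has a unique maximizer $\hat\varphi$ in $G$ with probability tending to one, and*

$$\|\Pi(\hat\varphi-g_n)\|=O_P\big(\sqrt{J^d/n}+\delta_n+J^{d/2}\delta_n^2\big).$$

PROOF. By (P1) and Lemma 3.2(i),

$$\varepsilon_n:=\sup\{|\ell'(\psi;v)|:v\in V,\ \|v\|\le1\}=O_P\big(\sqrt{J^d/n}\big).$$

By Lemma 3.1, there is a fixed positive multiple $\kappa_n$ of $J^{-d/2}$ such that $\|v\|_\infty\le\eta$ whenever $v\in V$ and $\|v\|\le\kappa_n$. Condition 3 gives $\varepsilon_n/\kappa_n=o_P(1)$. We may thus work on the intersection of $\Omega_n$, the event in (P3) and the event $4\varepsilon_n\le\gamma\kappa_n$.

By Lemma 3.4, $g\mapsto v=\frac12\Pi(g-g_n)$ is a bijection from $G$ onto $V$, and $\ell(g)=\ell(g_n+2v)$. So it is enough to maximize $\ell(g_n+2v)$ over $v\in V$.

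Let $v\in V$ have norm $t>0$. The function $\alpha\mapsto\ell(\psi+\alpha v/t)$ is concave, its slope at zero is at most $\varepsilon_n$, and its second derivative is at most $-\gamma$ on $[0,\kappa_n]$. Its slope at $\alpha\ge0$ is therefore at most $\varepsilon_n-\gamma\min(\alpha,\kappa_n)$. Integrating over $[0,t]$, we get

$$\ell(\psi+v)-\ell(\psi)\le\varepsilon_nt-\tfrac12\gamma t\min(t,\kappa_n). \tag{4.1}$$

Write $g_n=\psi+a$. Then $\psi+v$ is the midpoint of $g_n+2v$ and the reflected function $\psi-a$. By concavity, (4.1), and (P2) with $T=\|\psi\|_\infty+\sup_n\delta_n+1$,

$$\begin{aligned}\ell(g_n+2v)-\ell(g_n)&\le2[\ell(\psi+v)-\ell(\psi)]+[2\ell(\psi)-\ell(\psi+a)-\ell(\psi-a)]\\&\le2\varepsilon_nt-\gamma t\min(t,\kappa_n)+R_n\delta_n^2 .\end{aligned}\tag{4.2}$$

For $t\ge\kappa_n$, the last expression is at most $R_n\delta_n^2-\gamma\kappa_nt/2$, which tends to $-\infty$ as $t\to\infty$. Hence a maximizer exists, and it is unique by strict concavity. At the maximizer the left side of (4.2) is nonnegative, so

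$$\gamma t^2\le2\varepsilon_nt+R_n\delta_n^2\qquad\text{or}\qquad\gamma\kappa_nt\le2R_n\delta_n^2 .$$

In either case $t\le2\varepsilon_n/\gamma+\delta_n\sqrt{R_n/\gamma}+2R_n\delta_n^2/(\gamma\kappa_n)$, as required. □

PROOF OF THEOREMS 2.1 AND 2.2 FROM (P1)–(P3). Apply Lemma 4.1 with $\psi=\varphi$ and $g_n=0$. Together with Lemma 3.4 and $P(\Omega_n)\to1$, this proves Theorem 2.1. Under Condition 2, (3.4) allows us to apply it again with $\psi=\varphi^*$ and $g_n=g^*$. Now $\delta_n\lesssim J^{-p}$, and $J^{d/2}\delta_n^2\lesssim J^{-p}$ because $p\ge d/2$. Thus (3.5) holds, and Lemma 3.5 gives Theorem 2.2, apart from the assertion about normalization, which is proved in Section 5. □

In generalized regression,

$$\lambda'(h;v)=[B'(h(\mathbf X))Y-C'(h(\mathbf X))]v(\mathbf X),\qquad-\lambda''(h;v)=w(h(\mathbf X),Y)v^2(\mathbf X).$$

Property (P1) follows from the boundedness of $E(Y^2|\mathbf X)$ and the identity $B'A=C'$. By (1.2), property (P2) holds with $R_n$ a constant multiple of $E_n(1+|Y|)$, and $\ell$ is strictly concave on $V$ when $\Omega_n$ occurs.

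It remains to prove the lower bound in (P3). The function $w(\theta,A(\theta'))$ is continuous and positive, and $\psi$ and $\varphi$ are bounded. Hence, for some $\gamma>0$,

$$E[w(\psi(\mathbf X),Y)|\mathbf X]=w\big(\psi(\mathbf X),A(\varphi(\mathbf X))\big)\ge3\gamma .$$

Choose $\varepsilon>0$ so small that $W=w(\psi(\mathbf X),Y)-\varepsilon(1+|Y|)$ satisfies $E(W|\mathbf X)\ge2\gamma$. Note that $EW^2<\infty$. Since $B''$ and $C''$ are uniformly continuous on bounded sets, there is an $\eta>0$ such that $w(h(\mathbf X),Y)\ge W$ whenever $\|h-\psi\|_\infty\le\eta$. By Lemma 3.2(ii),

$$-\ell''(h;v)\ge E_n[Wv^2(\mathbf X)]\ge[2\gamma-o_P(1)]\|v\|^2,$$

uniformly over such $h$ and over $v\in V$. This establishes (P3), and with it both theorems for generalized regression.

## 5. Density and conditional density estimation

We check (P1)–(P3) for the two density contexts together, and then deal with normalization. For bounded $h$, put $f_h(\mathbf y|\mathbf x)=\exp[h(\mathbf x,\mathbf y)-c(\mathbf x;h)]$. Then

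$$e^{-2\|h\|_\infty}\le f_h\le e^{2\|h\|_\infty}, \tag{5.1}$$

and differentiation gives

$$\lambda'(h;v)=v(\mathbf X,\mathbf Y)-\int v(\mathbf X,\mathbf y)f_h(\mathbf y|\mathbf X)\,d\mathbf y,$$

$$-\lambda''(h;v)=\min_{b\in\mathbb R}\int[v(\mathbf X,\mathbf y)-b]^2f_h(\mathbf y|\mathbf X)\,d\mathbf y .$$

Property (P1) follows from (5.1), Condition 1 and the identity $f_\varphi=f_{\mathbf Y|\mathbf X}$. Property (P2) holds with $R_n=1$.

For (P3), let $v\in V$, so that $\int v(\mathbf x,\mathbf y)\,d\mathbf y=0$ for every $\mathbf x$. For fixed $\mathbf y$, regard $v(\cdot,\mathbf y)$ as a function on $\mathcal Z$ that depends only on $\mathbf x$. It belongs to $G_0$ because $\mathcal S_0$ is hierarchical. On $\Omega_n$, therefore,

$$\begin{aligned}-e^{2\|h\|_\infty}\ell''(h;v)&\ge E_n\int v^2(\mathbf X,\mathbf y)\,d\mathbf y=\int\|v(\cdot,\mathbf y)\|_n^2\,d\mathbf y\\&\gtrsim\int\|v(\cdot,\mathbf y)\|_2^2\,d\mathbf y=\|v\|_2^2 .\end{aligned}$$

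This gives both parts of (P3), with $\eta=1$. The argument of Section 4 now yields Theorem 2.1, the bound (3.5), and the rates for $\hat\varphi$ and its components.

Finally, $h-c(\cdot\,;h)$ is unchanged when $h$ is replaced by $\Pi h$, so we may normalize $h_0=\Pi\varphi^*$ and $h_1=\Pi\hat\varphi$ instead of $\varphi^*$ and $\hat\varphi$. By (3.1), (3.5) and Lemma 3.1,

$$\|h_1-h_0\|=O_P(\tau_n),\qquad\|h_1-h_0\|_\infty=O_P(J^{d/2}\tau_n)=O_P(1).$$

Thus $T_n=\max(\|h_0\|_\infty,\|h_1\|_\infty)=O_P(1)$. Differentiating $c(\mathbf x;\cdot)$ along the segment from $h_0$ to $h_1$ and using (5.1), we obtain

$$|c(\mathbf x;h_1)-c(\mathbf x;h_0)|\le e^{2T_n}\int|h_1(\mathbf x,\mathbf y)-h_0(\mathbf x,\mathbf y)|\,d\mathbf y .$$

By the Schwarz inequality and Condition 1, $\|c(\cdot\,;h_1)-c(\cdot\,;h_0)\|=O_P(\tau_n)$. This proves the last assertion of Theorem 2.2. □
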